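# Optimal Acceleration for General Systems of Variational Inequalities with Gradient Operators and for Cycles of Convex Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solutions of a general system of variational inequalities with gradient operators, and limit cycles of projections onto convex sets, are fixed points of compositions of gradient steps. Cycles of three or more sets have no variational characterization. We show that they can nevertheless be computed at the accelerated rate of convex minimization. Let $T$ be built by compositions and convex combinations from steps $I-\nabla\varphi_i$ on a real Hilbert space, where each $\varphi_i$ is convex and its gradient has Lipschitz constant below 2. If $T$ has a fixed point, a hybrid extragradient method that evaluates the steps separately converges strongly, with residual $O(1/N^2)$ after $N$ evaluations of each step. For compositions of $m\ge2$ projections in infinite dimension, with a fixed point within distance $R$, the best worst-case residual of a deterministic method using $mN$ projections is $R\min\{1/N,m/N^2\}$, up to absolute constants. For gradient data we also obtain the optimal deterministic order $1/N$ for finding a common solution of a variational inequality, a general system, and a fixed-point problem.

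## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. We write $\operatorname{Fix}(S)$ for the fixed-point set of a mapping $S$. For an operator $A$, the set $\mathrm{VI}(A,C)$ consists of the points $x^*\in C$ with
$$\langle Ax^*,x-x^*\rangle\ge0,\qquad\forall x\in C.\tag{1.1}$$

Given operators $B_1,B_2$ and numbers $\mu_1,\mu_2>0$, the general system of variational inequalities asks for $(x^*,y^*)\in C\times C$ with
$$\begin{aligned}\langle\mu_1B_1y^*+x^*-y^*,x-x^*\rangle&\ge0,\qquad\forall x\in C,\\ \langle\mu_2B_2x^*+y^*-x^*,x-y^*\rangle&\ge0,\qquad\forall x\in C.\end{aligned}\tag{1.2}$$
Ceng, Wang and Yao reduced it to a single equation.

**Lemma CWY** (see [1]). *A pair $(x^*,y^*)$ solves (1.2) if and only if $y^*=P_C(x^*-\mu_2B_2x^*)$ and $x^*$ belongs to $\Gamma=\operatorname{Fix}(G)$, where*
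$$G=P_C(I-\mu_1B_1)P_C(I-\mu_2B_2).\tag{1.3}$$

Ceng, Guu and Yao combined extragradient, viscosity and Mann steps to solve three problems at once on a possibly unbounded set.

**Theorem CGY** (see [2, Theorem 3.1]). *Let $A,B_1,B_2:C\to H$ be inverse strongly monotone with constants $\alpha,\beta_1,\beta_2$, and let $0<\mu_i<2\beta_i$. Let $S:C\to C$ be strictly pseudocontractive and $Q:C\to C$ a contraction with constant below $1/2$. If $\Omega=\operatorname{Fix}(S)\cap\Gamma\cap\mathrm{VI}(A,C)$ is nonempty, then, under the parameter conditions of [2], their hybrid method converges strongly to the point $\bar x=P_\Omega Q\bar x$.*

This leaves open how fast these problems can be solved. Since $G$ is nonexpansive, Halpern's iteration gives $\|x-Gx\|=O(1/N)$ after $N$ evaluations [3]. For general nonexpansive mappings no deterministic method does better [4]. Convex minimization allows the faster order $1/N^2$, both for the residual of a gradient step [5] and for that of a projected or proximal gradient step [6]. One would like this order for (1.2) when $B_1$ and $B_2$ are gradients.

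The difficulty is that (1.3) has four factors, and $I-G$ is generally not a gradient. The same difficulty is well known for cyclic projections. A *cycle* of closed convex sets $C_1,\dots,C_m$ is a tuple with $x_i=P_{C_i}x_{i-1}$ and $x_0=x_m$.

**Theorem BCC** (see [7]). *If $\dim H\ge2$ and $m\ge3$, there is no function on $H^m$ whose minimizers over $C_1\times\dots\times C_m$ are the cycles for every choice of nonempty closed convex sets.*

Methods that split an operator into a gradient and a monotone remainder [8, 9] do not accelerate a general remainder. To our knowledge, $1/N$ is the best published order for the residual of (1.3) and of general compositions of three or more projections.

In this paper we show that the missing variational principle does not prevent acceleration. We give each factor its own input variable and run an extragradient-type iteration on these variables. Unlike Theorem CGY, our results need operators that are gradients and are defined on all of $H$. Under this assumption they go beyond the work above as follows.

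(i) For any mapping with a fixed point that is built by compositions and convex combinations from steps $I-\nabla\varphi_i$, with $\varphi_i$ convex and $\operatorname{Lip}(\nabla\varphi_i)<2$, we obtain strong convergence and residual $O(1/N^2)$ (Theorem 3.1).

(ii) For $m\ge2$ convex sets with a cycle within distance $R$, the optimal deterministic residual in infinite dimension after $mN$ projections has order $R\min\{1/N,m/N^2\}$, uniformly in $m$ and $N$ (Theorem 3.2 and Corollary 3.3).

(iii) A solvable system (1.2) has optimal deterministic order $1/N^2$ throughout the range $0<\mu_i<2\beta_i$. This acceleration is impossible when both $\mu_i=2\beta_i$ (Corollary 3.4).

(iv) If $A,B_1,B_2$ and $I-S$ are gradients, we reach the limit in Theorem CGY with all three residuals $O(1/N)$, the optimal deterministic order (Corollary 3.5).

Several ingredients come from earlier work. Alwadani, Bauschke, Revalski and Wang [10] found that the dual of the cycle problem for projections is strongly monotone; Lemma 2.5 is a Bregman-distance extension of this fact. Acceleration through a primal-dual Bregman distance appears in [11, 12]. We use operator extrapolation as in [13–15], growing weights as in [16], and the recursive regularization of [17, 18]. The lower bound combines the resisting oracle of [19] with the classical device of turning a vector by many nearby projections, used for example in [20].

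## 2. Preliminaries

An operator $B$ is *$\beta$-inverse strongly monotone* if $\langle Bx-By,x-y\rangle\ge\beta\|Bx-By\|^2$ for all $x,y$. For $0\le\kappa<1$, a mapping $S$ is *$\kappa$-strictly pseudocontractive* exactly when $I-S$ is $\frac{1-\kappa}2$-inverse strongly monotone.

Fix $L\in[1,2)$ and put $c=2-L$. An *$L$-gradient step* is a mapping $I-\nabla\varphi$, where $\varphi:H\to\mathbb R$ is convex and Fréchet differentiable with $L$-Lipschitz gradient. Projections are examples, with $\varphi=\frac12\operatorname{dist}(\cdot,C)^2$. So are proximal mappings, with $\varphi$ the Moreau envelope, and the mappings $I-\mu B$, where $B$ is a $\beta$-inverse strongly monotone gradient and $0<\mu\le L\beta$.

**Lemma 2.1** (see [21, Theorem 18.15]). *For such a function $\varphi$ and all $x,y\in H$,*
$$\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle\ge\frac1{2L}\|\nabla\varphi(x)-\nabla\varphi(y)\|^2.$$
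*Hence $\nabla\varphi$ is $1/L$-inverse strongly monotone and $I-\nabla\varphi$ is nonexpansive.*

Let $T:H\to H$ be nonexpansive. Then $F=I-T$ is monotone. For $u\in H$ and $\lambda>0$, let $J_\lambda u$ be the unique zero of
$$F_{u,\lambda}(x)=Fx+\lambda(x-u),$$
that is, the fixed point of the contraction $x\mapsto(\lambda u+Tx)/(1+\lambda)$. The resolvent $J_\lambda$ is nonexpansive and fixes each point of $\operatorname{Fix}(T)$.

**Lemma 2.2** (see [22]). *If $\operatorname{Fix}(T)\ne\emptyset$, then $J_\lambda u\to P_{\operatorname{Fix}(T)}u$ strongly as $\lambda\downarrow0$.*

**Lemma 2.3** (see [3]). *Let $U:H\to H$ be nonexpansive, let $Uz=z$, and let $y_{k+1}=\frac1{k+2}y_0+\frac{k+1}{k+2}Uy_k$. Then*
$$\|y_k-z\|\le\|y_0-z\|,\qquad\|y_k-Uy_k\|\le\frac{2\|y_0-z\|}{k+1}.$$

We next describe the mappings to which the main theorem applies. Let $T_i=I-\nabla\varphi_i$, $1\le i\le M$, be $L$-gradient steps. For $0\le j<i\le M+1$, let $\alpha_{ij}\ge0$ with $\sum_{j<i}\alpha_{ij}=1$. The associated *scheme* is the nonexpansive mapping $T$ defined by
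$$v_0=z,\qquad p_i=\sum_{j<i}\alpha_{ij}v_j,\qquad v_i=T_ip_i\quad(i\le M),\qquad Tz=p_{M+1}.\tag{2.1}$$
Every finite expression formed from gradient steps by compositions and convex combinations is a scheme. Put
$$p(z)=(p_1,\dots,p_M),\qquad s(z)=(p_i-T_ip_i)_{i=1}^M.$$

Consider the Markov chain that starts at $M+1$, jumps from $i$ to $j$ with probability $\alpha_{ij}$, and stops at $0$. For $1\le i\le M$, let $\chi_i$ indicate a visit to $i$, and let $w_i=\mathbb E\chi_i$. Indices with $w_i=0$ do not affect $T$ and are discarded. The scheme has *depth at most $m$*, for an integer $m\ge1$, if $\sum_i\chi_i\le m$ almost surely. For a plain composition $T_m\cdots T_1$ we have $M=m$ and $w_i=1$.

Give $H^M$ the inner product $\sum_iw_i\langle s_i,s_i'\rangle$. The function $\Phi(p)=\sum_iw_i\varphi_i(p_i)$ then has gradient $(\nabla\varphi_i(p_i))_i$. By Lemma 2.1,
$$D(p,p'):=\Phi(p)-\Phi(p')-\langle\nabla\Phi(p'),p-p'\rangle\ge\frac1{2L}\|\nabla\Phi(p)-\nabla\Phi(p')\|^2.\tag{2.2}$$
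Let $\Lambda_{ij}$ be the probability that the chain started at $i$ visits $j$, and define
$$Ez=(z,\dots,z),\qquad E^*s=\sum_iw_is_i,\qquad(\Lambda s)_i=\sum_{1\le j<i}\Lambda_{ij}s_j.$$

A *round* consists of one evaluation of each $T_i$. One round yields $Tz$, $p(z)$ and $s(z)$ for a given $z$. One round also yields $\nabla\Phi(p)$ for a given $p$.

**Lemma 2.4.** *For a scheme of depth at most $m$,*
$$p(z)=Ez-\Lambda s(z),\qquad Fz=E^*s(z).\tag{2.3}$$
*Moreover, $\|E\|\le\sqrt m$, $\|\Lambda\|\le m$, and $\langle\Lambda s,s\rangle\ge-\frac12\|s\|^2$ for all $s\in H^M$.*

*Proof.* Conditioning on the first jump gives $\Lambda_{ij}=\alpha_{ij}+\sum_{j<l<i}\alpha_{il}\Lambda_{lj}$. Induction in (2.1) then gives $p_i=z-\sum_{1\le j<i}\Lambda_{ij}s_j(z)$ for $i\le M+1$. Since $\Lambda_{M+1,j}=w_j$, this is (2.3). Also $\|E\|^2=\sum_iw_i\le m$.

The Markov property gives $w_i\Lambda_{ij}=\mathbb E\chi_i\chi_j$ for $j<i$, so
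$$\langle\Lambda s,s'\rangle=\mathbb E\sum_{j<i}\chi_i\chi_j\langle s_j,s'_i\rangle.$$
Taking $s'=s$ yields $\langle\Lambda s,s\rangle=\frac12\mathbb E\|\sum_i\chi_is_i\|^2-\frac12\|s\|^2$. Finally, $\mathbb E(\sum_i\chi_i\|s_i\|)^2\le m\|s\|^2$, so the Cauchy–Schwarz inequality gives $|\langle\Lambda s,s'\rangle|\le m\|s\|\|s'\|$. ∎

The next inequality takes the place of a variational principle.

**Lemma 2.5.** *Let $p,p'\in H^M$, $s=\nabla\Phi(p)$ and $s'=\nabla\Phi(p')$. Then*
$$\langle s-s',\,p-p'+\Lambda(s-s')\rangle\ge cD(p,p').\tag{2.4}$$
*In particular, for all $x,y\in H$,*
$$\frac c4\|s(x)-s(y)\|^2\le cD(p(x),p(y))\le\langle Fx-Fy,x-y\rangle.\tag{2.5}$$

*Proof.* By Lemma 2.4, the left side of (2.4) is at least $D(p,p')+D(p',p)-\frac12\|s-s'\|^2$. By (2.2),
$$\tfrac12\|s-s'\|^2\le D(p',p)+(L-1)D(p,p').$$
This proves (2.4). Then (2.5) follows from (2.2) and (2.3). ∎

The last lemma is needed only for the lower bounds.

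**Lemma 2.6.** *Let $n$ be even and $e_1,\dots,e_n$ orthonormal. Put $d_1=e_1$ and $d_j=(e_j-e_{j-1})/\sqrt2$ for $j\ge2$. Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections onto the spans of the $d_j$ with $j$ odd and $j$ even, respectively. Let $0<\omega\le2$ and $\delta=2/\omega-1$. Then every $y=\sum_jy_je_j$ satisfies*
$$|y_n|\le\sqrt n\,(\delta n+\tfrac12)\,\|y-(I-\omega\Pi_2)(I-\omega\Pi_1)y\|.$$

*Proof.* Put $y'=(I-\omega\Pi_1)y$, $e_0=0$ and $h_{n+1}=0$. Write
$$\omega\Pi_1y=\sum_{j\text{ odd}}h_j(e_j-e_{j-1}),\qquad\omega\Pi_2y'=\sum_{j\text{ even}}h_j(e_j-e_{j-1}).$$
The residual in the statement has coordinates $r_j=h_j-h_{j+1}$, so $h_j=\sum_{l\ge j}r_l$. The vectors $d_j$ of equal parity are orthonormal. Hence $y_1=(1+\delta)h_1/2$, and
$$y_j-y_{j-1}=\begin{cases}(1+\delta)h_j,&j\ge3\text{ odd},\\(1+\delta)h_j-h_{j-1}-h_{j+1},&j\text{ even}.\end{cases}$$
Adding these equations gives
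$$y_n=\delta\Big(\frac{h_1}2+\sum_{j=2}^nh_j\Big)-\frac{h_1}2+\sum_{j\text{ even}}r_j=\sum_{l=1}^n\Big[\delta\big(l-\tfrac12\big)+\frac{(-1)^l}2\Big]r_l.$$
Now apply the Cauchy–Schwarz inequality. ∎

## 3. Main Results

By (2.3), the equation $F_{u,\lambda}(z)=0$ is equivalent to
$$s=\nabla\Phi(p),\qquad p=Ez-\Lambda s,\qquad E^*s+\lambda(z-u)=0.$$
In this system the failure of $F$ to be a gradient is confined to the linear operator $\Lambda$. That operator acts only on $s$, where (2.4) provides strong monotonicity. We therefore iterate on $p$ and $z$ separately.

Fix a scheme of depth at most $m$ and a number $\eta\in(0,1/8]$. The method uses three procedures. In the first two, $x,u\in H$ and $0<\lambda\le1/m$.

*Halpern procedure.* Let $\mathcal H(x;u,\lambda)$ be the point $y_m$ of Lemma 2.3, with $y_0=x$ and $Uy=(\lambda u+Ty)/(1+\lambda)$.

*Extragradient procedure.* Put
$$t_k=1+\frac{ck}{24m},\qquad a_k=\frac{t_k}4,\qquad b_k=2mt_k^2,\qquad K=\Big\lceil\frac{30}{c\eta}\sqrt{\frac m\lambda}\,\Big\rceil.$$
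Start from $z^0=\mathcal H(x;u,\lambda)$ and $p^0=p(z^0)$. Vectors with superscript $-1$ equal those with superscript $0$. For $0\le k<K$, compute
$$\begin{aligned}s^k&=\nabla\Phi(p^k),\qquad q^k=Ez^k-\Lambda s^k,\\(b_k+a_k)p^{k+1}&=b_kp^k+a_kq^k+a_{k-1}(q^k-q^{k-1}),\\(1+\lambda a_k)z^{k+1}&=z^k+\lambda a_ku-E^*\big(a_ks^k+a_{k-1}(s^k-s^{k-1})\big).\end{aligned}\tag{3.1}$$
The output is $\mathcal E(x;u,\lambda)=\sum_{k<K}a_kz^{k+1}\big/\sum_{k<K}a_k$.

*Refinement procedure.* Given $n\ge0$, put $\nu_j=4^{j-n}/m$, $y_0=x$ and $u_0=u$. Compute
$$y_{j+1}=\mathcal E(y_j;u_j,\nu_j),\qquad u_{j+1}=\tfrac14u_j+\tfrac34y_{j+1},\qquad0\le j\le n.\tag{3.2}$$
The output is $\mathcal R_n(x,u)=\mathcal H(y_{n+1};u_n,\nu_n)$.

**Theorem 3.1.** *Let $T$ be a scheme of depth at most $m$ built from $L$-gradient steps, where $1\le L<2$ and $c=2-L$. Suppose that $\operatorname{Fix}(T)\ne\emptyset$. Let $Q:H\to H$ be a $\rho$-contraction with $0\le\rho<1$, and take $\eta=(1-\rho)/8$. Given $x_0\in H$, define*
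$$x_{n+1}=\mathcal R_n(x_n,Qx_n),\qquad n\ge0.\tag{3.3}$$
*Then $\{x_n\}$ converges strongly to the unique point $\bar x=P_{\operatorname{Fix}(T)}Q\bar x$. Put*
$$R_0=\max\Big\{\|x_0-\bar x\|,\frac{3\|Q\bar x-\bar x\|}{1-\rho}\Big\},\qquad N_n=\frac{2^{n+9}m}{c(1-\rho)}.$$
*For $n\ge1$, the point $x_n$ is obtained in at most $N_n$ rounds in total, and*
$$\|x_n-Tx_n\|\le\frac{20R_0}{4^nm}=\frac{5\cdot2^{20}}{c^2(1-\rho)^2}\cdot\frac{mR_0}{N_n^2},\tag{3.4}$$
$$\|s(x_n)-s(\bar x)\|^2\le\frac{4R_0}c\|x_n-Tx_n\|.\tag{3.5}$$

*Proof.* There are six steps. The first four do not use the assumption $\operatorname{Fix}(T)\ne\emptyset$. In Steps 1–3, put $z^*=J_\lambda u$ and $r=\|x-z^*\|$.

**Step 1.** *The point $y=\mathcal H(x;u,\lambda)$ satisfies*
$$\|y-z^*\|\le r,\qquad\|F_{u,\lambda}(y)\|\le\frac{2r}m,\qquad D(p(y),p(z^*))\le\frac{2r^2}{cm}.\tag{3.6}$$

The first two bounds follow from Lemma 2.3, because $F_{u,\lambda}=(1+\lambda)(I-U)$ and $1+\lambda\le(m+1)/m$. The third follows from (2.5) and
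$$\langle Fy-Fz^*,y-z^*\rangle=\langle F_{u,\lambda}(y),y-z^*\rangle-\lambda\|y-z^*\|^2.$$

**Step 2.** *The iterates (3.1) satisfy*
$$\lambda\sum_{k<K}a_k\|z^{k+1}-z^*\|^2\le\frac{9r^2}{2c}.\tag{3.7}$$

Put $p^*=p(z^*)$ and $s^*=s(z^*)$, so that
$$p^*=Ez^*-\Lambda s^*,\qquad E^*s^*+\lambda(z^*-u)=0.\tag{3.8}$$
For $\xi=(s,z)$ and $\xi'=(s',z')$ in $H^M\times H$, define
$$\Psi(\xi,\xi')=\langle s,Ez'-\Lambda s'\rangle-\langle z,E^*s'\rangle,\qquad\|\xi\|_k^2=mt_k^2\|s\|^2+\|z\|^2.$$
These norms increase with $k$. For $k\ge0$ we have $t_k\ge1$, so Lemma 2.4 gives
$$a_k|\Psi(\xi,\xi')|\le a_k(t_k^{-2}+t_k^{-1})\|\xi\|_k\|\xi'\|_k\le\tfrac14\|\xi\|_k^2+\tfrac14\|\xi'\|_k^2.\tag{3.9}$$
If $s=\nabla\Phi(p)$ and $s'=\nabla\Phi(p')$, then (2.2) gives
$$b_kD(p,p')+\tfrac12\|z-z'\|^2\ge\tfrac12\|\xi-\xi'\|_k^2.\tag{3.10}$$
The weights also satisfy
$$b_{k+1}-b_k=\tfrac c{12}(t_k+t_{k+1})\le ca_k.\tag{3.11}$$

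For the analysis, define $s^K$ and $q^K$ as in (3.1). Write $\xi^k=(s^k,z^k)$, $\xi^*=(s^*,z^*)$ and $\theta^k=\xi^k-\xi^{k-1}$, so that $\theta^0=0$. The updates can be rewritten as
$$\begin{aligned}b_k(p^k-p^{k+1})&=a_k(p^{k+1}-q^{k+1})+a_k(q^{k+1}-q^k)-a_{k-1}(q^k-q^{k-1}),\\z^k-z^{k+1}&=a_k\big(E^*s^{k+1}+\lambda(z^{k+1}-u)\big)-a_kE^*(s^{k+1}-s^k)+a_{k-1}E^*(s^k-s^{k-1}).\end{aligned}$$
Take inner products with $s^{k+1}-s^*$ and $z^{k+1}-z^*$, respectively, and add. By the definition of $D$, the resulting left side equals
$$b_k\big[D(p^k,p^*)-D(p^{k+1},p^*)-D(p^k,p^{k+1})\big]+\tfrac12\big[\|z^k-z^*\|^2-\|z^{k+1}-z^*\|^2-\|z^k-z^{k+1}\|^2\big].$$
The right side equals
$$a_k\gamma_{k+1}+a_k\Psi(\xi^{k+1}-\xi^*,\theta^{k+1})-a_{k-1}\Psi(\xi^{k+1}-\xi^*,\theta^k),$$
where, by (3.8) and (2.4),
$$\begin{aligned}\gamma_k&:=\langle s^k-s^*,p^k-q^k\rangle+\langle z^k-z^*,E^*s^k+\lambda(z^k-u)\rangle\\&=\langle s^k-s^*,p^k-p^*+\Lambda(s^k-s^*)\rangle+\lambda\|z^k-z^*\|^2\\&\ge cD(p^k,p^*)+\lambda\|z^k-z^*\|^2.\end{aligned}$$

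Define
$$W_k=b_kD(p^k,p^*)+\tfrac12\|z^k-z^*\|^2+a_{k-1}\Psi(\xi^k-\xi^*,\theta^k)+\tfrac14\|\theta^k\|_{k-1}^2.$$
The preceding identity, together with (3.10) and (3.11), yields
$$W_{k+1}+\lambda a_k\|z^{k+1}-z^*\|^2\le W_k+a_{k-1}\Psi(\theta^{k+1},\theta^k)-\tfrac14\|\theta^{k+1}\|_k^2-\tfrac14\|\theta^k\|_{k-1}^2\le W_k.$$
The last inequality uses (3.9) when $k\ge1$ and $\theta^0=0$ when $k=0$.

By (3.9) and (3.10), $W_k\ge\frac14\|\xi^k-\xi^*\|_k^2\ge0$. By (3.6), $W_0\le4r^2/c+r^2/2\le9r^2/(2c)$. Summing over $k$ proves (3.7).

**Step 3.** *The procedure $\mathcal E$ uses at most $32\sqrt{m/\lambda}/(c\eta)$ rounds, and*
$$\|\mathcal E(x;u,\lambda)-z^*\|\le\eta r.\tag{3.12}$$

We have
$$\sum_{k<K}a_k=\frac14\Big(K+\frac{cK(K-1)}{48m}\Big)\ge\frac{cK^2}{192m}.$$
Convexity of the squared norm and (3.7) give
$$\|\mathcal E(x;u,\lambda)-z^*\|^2\le\frac{864\,mr^2}{c^2\lambda K^2}\le\eta^2r^2.$$
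The procedure uses $m+K$ rounds, and $1\le m\le\sqrt{m/\lambda}$. This gives the stated count.

**Step 4.** *Let $\lambda_n=4^{-n}/m$ and $r=\|x-J_{\lambda_n}u\|$. The point $x'=\mathcal R_n(x,u)$ is obtained in at most $2^{n+6}m/(c\eta)$ rounds, and*
$$\|x'-J_{\lambda_n}u\|\le2\eta r,\qquad\|Fx'+\lambda_n(x'-u)\|\le\lambda_nr.\tag{3.13}$$

In the notation of (3.2), let $F_j=F_{u_j,\nu_j}$ and let $z_j$ be its zero. Then $\nu_0=\lambda_n$, $\nu_n=1/m$, and for $j<n$,
$$F_{j+1}(v)=F_j(v)+3\nu_j(v-y_{j+1}).\tag{3.14}$$
Thus $F_j(z_{j+1})=3\nu_j(y_{j+1}-z_{j+1})$. Monotonicity of $F_j$ gives $\langle y_{j+1}-z_{j+1},z_{j+1}-z_j\rangle\ge0$, and so
$$\|y_{j+1}-z_{j+1}\|^2+\|z_{j+1}-z_j\|^2\le\|y_{j+1}-z_j\|^2.$$
By (3.12) and induction, all three distances in this inequality are at most $\eta^{j+1}r$. One more application of (3.12) gives $\|y_{n+1}-z_n\|\le\eta^{n+1}r$. Step 1 then gives
$$\|x'-z_n\|\le\eta^{n+1}r,\qquad\|F_n(x')\|\le2\nu_n\eta^{n+1}r.$$
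Summing geometric series, we obtain
$$\|x'-z_j\|\le\frac{\eta^{j+1}r}{1-\eta}\quad(j\le n),\qquad\|x'-y_{j+1}\|\le\frac{\eta^{j+1}r}{1-\eta}\quad(j<n).$$
The first of these, with $j=0$, proves the first bound in (3.13). By (3.14) and $\eta\le1/8$,
$$\|F_0(x')\|\le\|F_n(x')\|+\sum_{j<n}3\nu_j\|x'-y_{j+1}\|\le\frac{24}7\nu_0\eta r\sum_{j=0}^n(4\eta)^j\le\nu_0r.$$
This is the second bound. By Step 3, the number of rounds is at most
$$m+\frac{32m}{c\eta}\sum_{j=0}^n2^{n-j}\le\frac{2^{n+6}m}{c\eta}.$$

**Step 5.** *We have $\|x_n-\bar x\|\le R_0$ for all $n$, and $x_n\to\bar x$.*

The point $\bar x$ exists and is unique because $P_{\operatorname{Fix}(T)}Q$ is a contraction. Put $\zeta_n=J_{\lambda_n}Qx_n$ and $\varepsilon_n=\|J_{\lambda_n}Q\bar x-\bar x\|$. Lemma 2.2 gives $\varepsilon_n\to0$. Nonexpansiveness of $J_{\lambda_n}$ gives $\varepsilon_n\le\|Q\bar x-\bar x\|\le(1-\rho)R_0/3$, as well as
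$$\|\zeta_n-\bar x\|\le\rho\|x_n-\bar x\|+\varepsilon_n,\qquad\|x_n-\zeta_n\|\le2\|x_n-\bar x\|+\varepsilon_n.$$
By (3.13),
$$\|x_{n+1}-\bar x\|\le2\eta\|x_n-\zeta_n\|+\|\zeta_n-\bar x\|\le\frac{1+\rho}2\|x_n-\bar x\|+\frac54\varepsilon_n.$$
Both assertions follow from this recursion.

**Step 6.** *The round count and the estimates (3.4) and (3.5) hold.*

Step 5 shows that $\|x_n-\zeta_n\|$ and $\|x_{n+1}-Qx_n\|$ are each at most $7R_0/3$. Hence (3.13) gives $\|Fx_{n+1}\|\le5\lambda_nR_0$, which is (3.4). Estimate (3.5) follows from (2.5) with $y=\bar x$. Finally, the total cost of $x_n$ is at most $\sum_{j<n}2^{j+6}m/(c\eta)\le N_n$ rounds. ∎

We turn to lower bounds, taking the starting point to be $0$. A *deterministic method* repeatedly chooses an index $i$ and a point $x$, as arbitrary functions of the previous answers, and receives $T_ix$. It finally outputs a point $\hat x$. No linear-span condition is imposed.

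**Theorem 3.2.** *Let $H$ be infinite-dimensional, $R>0$, and $N\ge1$ an integer.*

*(a) Let $m\ge2$. For every deterministic method using at most $mN$ projections, there are closed affine subspaces $C_1,\dots,C_m$ with a common point of norm $R$ such that*
$$\|\hat x-P_{C_m}\cdots P_{C_1}\hat x\|\ge\frac R{4000}\min\Big\{\frac1N,\frac m{N^2}\Big\}.$$

*(b) Put $n=2N+2$. For every deterministic method using at most $N$ projections onto two sets, there are closed affine subspaces $V_1,V_2$ with a common point of norm $R$ such that*
$$\max_i\operatorname{dist}(\hat x,V_i)\ge\frac R{2n}$$
*and, for every $\omega\in(0,2]$, the mappings $U_i=I-\omega(I-P_{V_i})$ satisfy*
$$\|\hat x-U_2U_1\hat x\|\ge\frac R{(2/\omega-1)n^2+n/2}.$$

*Proof.* We first take $m\ge4$ and an arbitrary even $n$, and put $\ell=\lfloor m/4\rfloor\ge m/7$.

**Step 1.** *Construction of the sets.*

Let $e_1,f_1,\dots,e_n,f_n$ be orthonormal vectors, to be chosen in Step 2. Let $d_j$ be as in Lemma 2.6, and put
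$$x^*=\frac R{\sqrt n}\sum_je_j,\qquad X=\operatorname{span}\{e_1,\dots,e_n\},\qquad Y_j=\operatorname{span}\{d_j,f_j\}.$$
Planes $Y_j$ of equal parity are mutually orthogonal, and $x^*\perp Y_j$ for $j\ge2$.

Split the indices $1,\dots,m$ into two consecutive blocks, each of size at least $2\ell$. The first block serves the odd planes and the second the even planes. For each $j$, attach unit vectors of $Y_j$ to some indices of its block as follows.

- If $\ell\le2$, attach $d_j$ to one index, and put $\omega=1$.
- If $\ell\ge3$, put $k=\ell-1$ and choose indices $i_0<\dots<i_k$. Attach to $i_l$ a unit vector of $Y_j$ orthogonal to $\cos(l\pi/k)d_j+\sin(l\pi/k)f_j$. Put $\omega=1+\cos^k(\pi/k)$.

Let $C_i$ consist of the points $x$ with $\langle x-x^*,g\rangle=0$ for all vectors $g$ attached to $i$. These vectors are orthonormal, so
$$P_{C_i}x=x-\sum_{g\text{ attached to }i}\langle x-x^*,g\rangle g.\tag{3.15}$$

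With $x^*$ as origin, the projections of one block act separately on its planes and fix their common orthogonal complement. If $\ell\ge3$, their action on $Y_j$ is to project successively onto $k+1$ lines that turn from $d_j$ to $-d_j$. Their product sends $d_j$ to $-\cos^k(\pi/k)d_j$ and $f_j$ to $0$. If $\ell\le2$, it sends $d_j$ to $0$ and fixes $f_j$.

In both cases the full composition preserves $X$ and $X^\perp$, and on $X$ it equals $(I-\omega\Pi_2)(I-\omega\Pi_1)$. Moreover,
$$\delta:=\frac2\omega-1\le\frac8\ell\le\frac{56}m.\tag{3.16}$$
Indeed, $\delta=1$ if $\ell\le2$. Otherwise $\delta\le1-\cos^k(\pi/k)\le\pi^2/(2k)$ and $k\ge2\ell/3$.

**Step 2.** *For a method making at most $(n-1)\ell$ queries, the choices can be made so that $\hat x\perp e_n$.*

Divide the queries into $n-1$ phases of at most $\ell$ queries each. During phase $j$, answer by (3.15), keeping only the terms from $Y_1,\dots,Y_{j-1}$. These terms are already determined, because the component of $x^*$ in $Y_1$ is $Re_1/\sqrt n$ and its components in the other planes vanish.

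At the end of phase $j$, choose $e_j,f_j$ orthonormal and orthogonal to all query points and all vectors chosen so far. Attach the vectors of $Y_j$ only to indices that were not queried during this phase. Its block contains at least $\ell$ such indices. After the output, choose $e_n,f_n$ in the same way and also orthogonal to $\hat x$, and attach the vectors of $Y_n$ to any indices of its block.

Every answer agrees with the final sets. Consider a query $(i,x)$ in phase $j$. No vector of $Y_j$ is attached to $i$. For $j'>j$, both $x$ and $x^*$ are orthogonal to $Y_{j'}$. Thus all omitted terms of (3.15) vanish.

**Step 3.** *Conclusion.*

The $X$-component $y$ of $\hat x-x^*$ has $|y_n|=R/\sqrt n$. Lemma 2.6 therefore bounds the residual from below by
$$\frac R{\delta n^2+n/2}.\tag{3.17}$$
For (a) with $m\ge4$, take $n=8N$, so that $(n-1)\ell\ge mN$. By (3.16), the denominator in (3.17) is at most $3584N^2/m+4N$, which gives the claim.

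For (b), use the construction with $m=4$ and $n=2N+2$, and put $V_1=C_1\cap C_2$ and $V_2=C_3\cap C_4$. Then $P_{V_1}=P_{C_2}P_{C_1}$ and $P_{V_2}=P_{C_4}P_{C_3}$. Thus $N$ queries can be simulated by $2N\le n-1$ queries, and Step 2 applies. Since $x-P_{V_i}x=\Pi_i(x-x^*)$, Lemma 2.6 gives (3.17) for every $\omega\in(0,2]$. Also
$$\sum_{i=1}^2\operatorname{dist}(\hat x,V_i)^2=y_1^2+\frac12\sum_{j=2}^n(y_j-y_{j-1})^2\ge\frac{y_n^2}{2n}=\frac{R^2}{2n^2}.$$

Finally, for $m=2,3$, apply (b) with $3N$ queries and $\omega=1$, taking $C_3=H$ if needed. The residual is at least $R/(68N^2)$, which proves (a) in these cases. ∎

**Corollary 3.3.** *Let $\dim H=\infty$, $m\ge2$ and $N\ge1$. Consider compositions $T$ of $m$ $L$-gradient steps that have a fixed point of norm at most $R$. The least worst-case value of $\|\hat x-T\hat x\|$ over deterministic methods using $mN$ evaluations is*
$$\Theta\big(R\min\{1/N,\ m/N^2\}\big),$$
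*with constants depending only on $L$. The same holds, with absolute constants, for compositions of projections and for compositions of proximal mappings.*

*Proof.* The lower bound is Theorem 3.2(a). If $N<1024m/c$, Lemma 2.3 applied to $T$ gives the upper bound. Otherwise apply Theorem 3.1 with $Q\equiv x_0=0$, so that $\rho=0$ and $R_0\le3R$, and choose $n\ge1$ with $N_n\le N<2N_n$. ∎

**Corollary 3.4.** *Let $B_i:H\to H$ be $\beta_i$-inverse strongly monotone gradients, let $0<\mu_i<2\beta_i$, and suppose that $\Gamma\ne\emptyset$. Let $\{x_n\}$ be generated as in Theorem 3.1 with $T=G$, and put*
$$x_n'=Gx_n,\qquad y_n'=P_C(x_n'-\mu_2B_2x_n').$$
*Then $(x_n',y_n')\in C\times C$ converges strongly to the solution of (1.2) whose first component is $\bar x=P_\Gamma Q\bar x$, and*
$$\|x_n'-P_C(y_n'-\mu_1B_1y_n')\|=O(R_0/N_n^2),$$
*with a constant depending only on $\rho$ and the ratios $\mu_i/\beta_i$. In infinite dimension, for any fixed ratios, no deterministic method has a better worst-case order for $\|x-Gx\|$. If instead both $\mu_i=2\beta_i$, the optimal deterministic order is $1/N$.*

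*Proof.* Apply Theorem 3.1 with $m=4$ and $L=\max\{1,\mu_1/\beta_1,\mu_2/\beta_2\}$. Lemma CWY and $\|x_n'-Gx_n'\|\le\|x_n-Gx_n\|$ give the convergence and the rate.

For the lower bounds, use Theorem 3.2(b) with
$$C=H,\qquad\omega=\min_i\mu_i/\beta_i,\qquad\mu_2B_2=\omega(I-P_{V_1}),\qquad\mu_1B_1=\omega(I-P_{V_2}).$$
Each $B_i$ is a $\beta_i$-inverse strongly monotone gradient, and $G=U_2U_1$. When $\omega=2$ the lower bound is $R/(N+1)$. Lemma 2.3 matches this order, since $G$ is still nonexpansive at the endpoint. ∎

**Corollary 3.5.** *Let $B_i$ and $\mu_i$ be as in Corollary 3.4, with $\mu_i<2\beta_i$. Let $A:H\to H$ be an $\alpha$-inverse strongly monotone gradient and $0<\mu_0<2\alpha$. Let $S:H\to H$ be $\kappa$-strictly pseudocontractive with $I-S$ a gradient. Suppose that $\Omega=\operatorname{Fix}(S)\cap\Gamma\cap\mathrm{VI}(A,C)\ne\emptyset$. Apply Theorem 3.1 to $T=U_3U_2U_1$, where*
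$$U_1=P_C(I-\mu_0A),\qquad U_2=G,\qquad U_3=I-\tfrac{1-\kappa}2(I-S).$$
*Then $\{x_n\}$ converges strongly to $\bar x=P_\Omega Q\bar x$, and*
$$\|x_n-U_1x_n\|+\|x_n-Gx_n\|+\|x_n-Sx_n\|=O(R_0/N_n),$$
*with a constant depending only on $\rho$, $\kappa$ and the step ratios. In infinite dimension this worst-case order is optimal for deterministic methods.*

*Proof.* The mapping $T$ is a composition of seven $L$-gradient steps, with $L=\max\{1,\mu_0/\alpha,\mu_1/\beta_1,\mu_2/\beta_2\}$. Fix $x^*\in\Omega$ and $x\in H$, and put $v_0=x$ and $v_l=U_lv_{l-1}$. The components of $s(x^*)$ belonging to any one $U_l$ sum to zero. Hence
$$\sum_{l=1}^3\|v_{l-1}-v_l\|\le\sqrt7\,\|s(x)-s(x^*)\|.$$
Since $\|x-U_lx\|\le\|x-v_l\|+\|v_{l-1}-x\|$, inequality (2.5) gives
$$\max_l\|x-U_lx\|^2\le28\|s(x)-s(x^*)\|^2\le\frac{112}c\|x-x^*\|\,\|x-Tx\|.$$
Thus $\operatorname{Fix}(T)=\Omega$, and the convergence and the rate follow from Theorem 3.1.

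For optimality, take $C=H$, $B_1=B_2=0$, $A=(I-P_{V_1})/\alpha$ and $S=P_{V_2}$, and use the distance bound in Theorem 3.2(b). ∎

Compositions of projections have approximate fixed points even when no cycle exists [23], and Kohlenbach [24] obtained a polynomial rate for their Picard iterates. The method (3.3) also applies in this situation.

**Corollary 3.6.** *Let $T$ be a scheme of depth at most $m$ built from $L$-gradient steps that each have a fixed point. The set $\operatorname{Fix}(T)$ may be empty. Put $\Delta^2=\sum_iw_i\operatorname{dist}(x_0,\operatorname{Fix}(T_i))^2$, and run (3.3) with $Q\equiv x_0$ and $\eta=1/8$. For $n\ge1$, the point $x_n$ costs at most $N_n=2^{n+9}m/c$ rounds, and*
$$\|x_n-Tx_n\|\le\frac{2^{12}\sqrt m\,\Delta}{c^{3/2}N_n}.$$

*Proof.* Translate so that $x_0=0$. Let $o_i$ be the fixed point of $T_i$ of least norm, so that $\|o\|=\Delta$ in $H^M$. For any $z$, Lemma 2.1 gives $\langle s(z),p(z)-o\rangle\ge\|s(z)\|^2/L$. By Lemma 2.4,
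$$\langle Fz,z\rangle\ge\frac c4\|s(z)\|^2-\Delta\|s(z)\|\ge-\frac{\Delta^2}c.$$
For $z=J_{\lambda_n}0$ we have $Fz=-\lambda_nz$, so $\|z\|\le r_n:=\Delta/\sqrt{c\lambda_n}$.

Since $r_{n+1}=2r_n$, the first bound in (3.13) gives $\|x_n\|\le r_n$ by induction. The second then gives $\|Fx_{n+1}\|\le4\lambda_nr_n$, which is the stated estimate. The cost is counted as in Theorem 3.1. ∎

**Remark 3.7.** The gradient assumption in Corollary 3.4 cannot be dropped. Take $C=H$, $B_2=0$ and $B_1=(I-U)/(2\beta_1)$, with $U$ an arbitrary nonexpansive mapping. Then $\|x-Gx\|$ is a fixed multiple of $\|x-Ux\|$, whose optimal deterministic order is $1/N$ [4].

Our rates concern residuals and the step vectors $s(x_n)$; no rate is asserted for $\|x_n-\bar x\|$. The lower bounds do not cover randomized methods, and the numerical constants have not been optimized.
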